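# The 2ν-SVM and the 2C-SVM Are Not Equivalent as Learning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed training set, the 2C-SVM and the 2ν-SVM produce the same nontrivial classifiers. In this report we show that this equivalence fails when the parameters must be chosen before the features are seen.

For any prescribed sequence of grid sizes, we construct a heavy-tailed distribution in $\mathbb R^3$ on which, with high probability, the linear 2C-SVM with large $C$ is nearly perfect while every 2ν-SVM on the grid is close to chance or worse. For every fixed universal kernel on a cube, we construct a discrete distribution on which the 2C-SVM has expected excess risk $O(1/n)$, while the best preset $(\nu_+,\nu_-)$ gives exactly the order $\sqrt{\log n/n}$. On that distribution, hold-out selection over the parameter square followed by retraining is inconsistent, although the same procedure applied to $C$ has rate $O(\log n/n)$. For the linear spline kernel, a polynomial gap in rates also occurs with a piecewise constant density.

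## 1 Introduction

A cost-sensitive support vector machine (SVM) can be parameterized by a penalty $C$ and a cost asymmetry $\gamma$, or by two fractions $\nu_+$ and $\nu_-$ [2]. Davenport [1], extending results for the ν-SVM [3, 4], proved that the two formulations explore the same classifiers and that the second is feasible exactly on the square $[0,1]^2$. He concluded that the square is the more natural setting for parameter selection, and cross-validation over this square is developed in [5].

The map between the two parameter spaces depends on the training set. A user, however, lays down a grid in advance, or selects parameters on one sample and applies them to another. It is therefore natural to ask whether the equivalence can be improved to one that does not look at the sample. Can a good $(C,\gamma)$ always be replaced by a good $(\nu_+,\nu_-)$, or at least by a grid containing one? We show that it cannot, even when the distribution is known.

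The closest earlier work is due to Steinwart [6], who showed that for universal kernels a value of $\nu$ slightly above twice the Bayes risk is asymptotically nearly optimal. That result concerns the limiting risk, whereas the C-SVM is known to attain rates faster than $n^{-1/2}$ [7]. The lower bound on solution paths in [8] and the recent treatment of the equivalence in [9] both concern a fixed sample. We know of no earlier separation between the risks attainable in the two parameterizations.

Two ideas come from elsewhere. We use the reduced convex hull picture of the ν-SVM [10] throughout. Also, fixing $\nu$ resembles the discrepancy principle in regression, where random fluctuations of the training residual are known to limit the attainable guarantees [11, 12].

Section 2 reviews the two formulations, and Section 3 collects the properties of their solutions that we need. Section 4 states four separation theorems and Section 5 concludes. The theorems are proved in Section 6.

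## 2 Review of Cost-Sensitive SVMs

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent draws from a distribution $P$, with $y_i=\pm1$. For $s=\pm$, let $I_s=\{i:y_i=s\}$ and $n_s=|I_s|$. Let $k$ be a kernel with feature map $\Phi$, and write $F=\langle\mathbf w,\Phi(\cdot)\rangle+b$. Put $\gamma_i=\gamma$ on $I_+$ and $\gamma_i=1-\gamma$ on $I_-$. The two programs are

$$(P_{2C})\qquad \min_{\mathbf w,b}\ \tfrac12\|\mathbf w\|^2+C\sum_i\gamma_i\big(1-y_iF(\mathbf x_i)\big)_+$$

and

$$(P_{2\nu})\qquad \min_{\mathbf w,b,\rho\ge0}\ \tfrac12\|\mathbf w\|^2-\nu\rho+\frac1n\sum_i\gamma_i\big(\rho-y_iF(\mathbf x_i)\big)_+ .$$

The second is equivalently parameterized by

$$\nu_+=\frac{\nu n}{2\gamma n_+},\qquad \nu_-=\frac{\nu n}{2(1-\gamma)n_-}.$$

The classifier is $\operatorname{sgn}F$, with $\operatorname{sgn}0=+1$, and we call $y_iF(\mathbf x_i)$ the *margin* of point $i$. A solution with $\mathbf w=0$ is *trivial*. Since $\nu=0$ gives a trivial solution, we take $(\nu_+,\nu_-)\in(0,1]^2$. If a class is empty, we use a constant classifier. Our results hold whichever optimal $b$ is used.

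The *risk* of a classifier is its probability of error. Its *excess risk* $\mathcal E$ is the risk minus the Bayes risk.

A *grid* is a finite subset of $(0,1]^2$ that may depend on $P$, on $n$ and on the labels $y_i$, but not on the features $\mathbf x_i$. Because the labels are allowed, this covers preset values of $(\nu,\gamma)$, and hence the ordinary ν-SVM. Define

$$E_n(N)=\inf_{|\Lambda|\le N}\ \mathbb E\min_{(\nu_+,\nu_-)\in\Lambda}\mathcal E ,$$

where $\Lambda$ ranges over grids and $\mathcal E$ refers to the 2ν-SVM. The minimum uses the true risk, so $E_n(N)$ bounds from below every method of selecting from a grid of $N$ points.

The letters $c$ and $K$ denote positive constants that may change from line to line. They do not depend on $n$, the sample, the grid or the parameters.

## 3 Properties of the Solutions

**Proposition 1.** *Rescale a solution $(\mathbf w,b,\rho)$ of $(P_{2\nu})$ by $2/\nu$. Then $\mathbf w$ is the shortest vector of the form*

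$$\mathbf w=\sum_i\beta_iy_i\Phi(\mathbf x_i),\qquad \sum_{i\in I_\pm}\beta_i=1,\qquad 0\le\beta_i\le\bar\beta_{y_i}, \tag{1}$$

*where the caps are $\bar\beta_s=1/(\nu_sn_s)\ge1/n$. If $\mathbf w\ne0$, the optimal weights satisfy*

$$y_iF(\mathbf x_i)<\rho\ \Rightarrow\ \beta_i=\bar\beta_{y_i},\qquad y_iF(\mathbf x_i)>\rho\ \Rightarrow\ \beta_i=0, \tag{2}$$

$$0<\|\mathbf w\|^2=\sum_i\beta_iy_iF(\mathbf x_i)\le2\rho. \tag{3}$$

*A nontrivial solution of $(P_{2C})$ with $\gamma=\frac12$ and dual variables $\alpha_i$ also satisfies (1)–(3) after rescaling, with $\rho=2/\sum_i\alpha_i$, equal caps, and some $\nu_\pm\in(0,1]$.*

*Proof.* By [1, Proposition 2], the dual of $(P_{2\nu})$ has an optimal solution with $\sum_i\alpha_i=\nu$. For either program, put $\beta_i=2\alpha_i/\sum_j\alpha_j$. The dual constraints become (1), and complementary slackness gives (2). Finally, (3) follows from $\sum_i\beta_iy_i=0$ and (2). □

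A continuous kernel on $[0,1]^d$ is *universal* if the functions $\langle\mathbf v,\Phi(\cdot)\rangle$ are dense in the continuous functions. The Gaussian kernel is an example [13].

**Proposition 2.** *Let $k$ be universal, $g$ continuous and $\delta>0$. There is an $r>0$ such that every signed measure $\mu$ of total variation at most $2$ with $\|\int\Phi\,d\mu\|\le r$ satisfies $|\int g\,d\mu|\le\delta$. In particular, the feature vectors of distinct points are linearly independent.*

*Proof.* Approximate $g$ uniformly within $\delta/4$ by $\langle\mathbf v,\Phi(\cdot)\rangle$. Then $|\int g\,d\mu|\le\delta/2+r\|\mathbf v\|$. □

## 4 Separation between the 2ν-SVM and 2C-SVM

The first theorem shows that no bound on the size of the grid restores the equivalence.

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and any sequence of positive integers $N_n$. There are a distribution on $\mathbb R^3\times\{\pm1\}$, with unbounded support, and a sequence $C_n$ such that the following hold for the linear kernel and all large $n$.*

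1. *With probability at least $1-e^{-\sqrt n}$, the 2C-SVM with $\gamma=\frac12$ has risk at most $\epsilon$ for every $C\ge C_n$.*
2. *For every grid of at most $N_n$ points, with probability at least $1-e^{-\sqrt n}$, every 2ν-SVM on the grid has risk at least $(1-\epsilon)/2$. This remains true if its bias is replaced by any other value.*

For universal kernels, [6] rules out such a gap in the limiting risk. The second theorem shows that a gap in the rate occurs for every one of them.

**Theorem 2.** *Let $k$ be a universal kernel on $[0,1]^d$. There are a countably supported distribution $P$ and a sequence $C_n$ such that the following hold for all large $n$.*

1. *The 2C-SVM with $\gamma=\frac12$ and any $C\ge C_n$ has $\mathbb E\,\mathcal E\le K/n$.*
2. *The best single pair $(\nu_+,\nu_-)$ satisfies $c\sqrt{\log n/n}\le E_n(1)\le K\sqrt{\log n/n}$.*
3. *For $1\le N\le\sqrt n/\log^2n$,*
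$$\frac{c}{N\sqrt n}\le E_n(N)\le\frac{K\sqrt{\log n}}{N\sqrt n}.$$

One might hope to escape these bounds by searching the whole square. Fix $V\ge2$, let $n$ be a multiple of $V$, and split the sample into $V$ equal blocks. *Hold-out selection* trains without the first block and picks parameters minimizing the number of errors on that block. *Cross-validation* minimizes the sum of these counts over all $V$ blocks. Ties are broken arbitrarily. Both procedures then retrain on the whole sample with the selected parameters.

**Theorem 3.** *Let $k$, $P$ and $C_n$ be as in Theorem 2. Let the candidate set be any subset of $(0,1]^2$ containing the points $(\frac12,i/G)$, $i=1,\dots,G$, for some integer $G\ge\sqrt n$. For all large $n$, with constants that may depend on $V$:*

1. *Hold-out selection for the 2ν-SVM returns a constant classifier, with $\mathcal E\ge\frac14$, with probability at least $c$.*
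2. *Cross-validation for the 2ν-SVM has $\mathbb E\,\mathcal E\ge c/\sqrt n$.*
3. *For the 2C-SVM with $\gamma=\frac12$, both procedures have $\mathbb E\,\mathcal E\le K\log n/n$, provided the candidate values of $C$ include one that is at least $C_n$.*

**Remark.** *The candidate sets may be the whole square and the whole half-line $C>0$. Neither procedure then uses any knowledge of $P$.*

The distributions above have atoms, and part of the square gives trivial solutions. The last theorem shows that a polynomial gap needs neither feature.

**Theorem 4.** *Let $k(x,x')=\min(x,x')$ on $[0,4]$. On the four unit intervals, let the density be proportional to $100,1,1,100$ and let the labels be $-,+,-,+$, each flipped independently with probability $\frac14$. For all large $n$, the 2C-SVM with $\gamma=\frac12$ and $C$ a suitable constant multiple of $n/\log^2n$ has $\mathbb E\,\mathcal E\le K\log n/n$, while*

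$$E_n(N)\ge\frac{c}{N\sqrt n\,\log^2n}\qquad\text{for }1\le N\le\sqrt n/\log^2n.$$

## 5 Conclusion

The equivalence in [1] cannot be made independent of the sample. In our examples, the good values of $(\nu_+,\nu_-)$ lie in a thin band around a curve, and resampling moves the curve by much more than the width of the band. A good value of $C$ stays good. When parameters are carried from one sample to another, the choice of parameterization can therefore change the rate of convergence and even decide consistency.

These are worst-case results for fixed kernels, and the values $C_n$ in Theorems 1 and 2 are very large. We do not claim that the 2C-SVM is better on every distribution, and we do not treat kernels whose bandwidth changes with $n$.

## 6 Proof of Theorems

Throughout, $n$ is large.

### 6.1 Proof of Theorem 1

Choose an increasing sequence $t_n\ge\max\{5n,(28n^2N_ne^n)^2\}$. Let $M=t_L+1$, where $L$ is a random positive integer with $\Pr(L\ge n)=n^{-1/4}$. Let $U$ be uniform on $(0,1)$. Draw $y$ uniformly from $\{\pm1\}$, draw $\mathbf z$ independently from the table below, and put $\mathbf x=y\mathbf z$.

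| Type | $\mathbf z$ | Probability |
|---|---|---|
| signal | $(0,0,1)$ | $1-\epsilon$ |
| anchor | $(1,0,0)$ | $\epsilon/4$ |
| noise | $(-U,0,0)$ | $\epsilon/4$ |
| wall | $(3,-1,0)$ | $\epsilon/4$ |
| outlier | $(0,1,-M)$ | $\epsilon/4$ |

The margin of point $i$ is $\langle\mathbf w,\mathbf z_i\rangle+y_ib$. Write $t=t_n$. Let $\Omega$ be the event that each class contains every type, including an outlier with $M_i>t$. Then $\Pr(\Omega^c)\le K\exp(-cn^{3/4})$.

*Part 1.* Let $M^*$ be the largest $M_i$, and choose $C_n$ so that $\Pr(6M^*>C_n)\le e^{-n}$. Suppose that $\Omega$ holds and $C\ge6M^*$, and put $\lambda=2/C\le1/(3M^*)$. We claim that the solution is

$$\mathbf w=(1,2,1/M^*),\qquad b=0.$$

The Karush-Kuhn-Tucker (KKT) conditions ask for $a_i\in[0,1]$ with $\lambda\mathbf w=\sum_ia_i\mathbf z_i$ and $\sum_ia_iy_i=0$, where $a_i=1$ at margins below $1$ and $a_i=0$ at margins above $1$. At the proposed solution, signal and noise points have margin below $1$. Anchors, walls and the largest outliers have margin $1$, and the other outliers have larger margin.

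Let $n_S$ be the number of signal points. Give one largest outlier the multiplier

$$a^*=\frac{n_S-\lambda/M^*}{M^*}\in[2\lambda,1].$$

Give one wall the multiplier $a^*-2\lambda$, and give all other walls and outliers zero. This satisfies the equations for the second and third coordinates. If $A_s$ is the total multiplier of the anchors in class $s$, the two remaining equations read

$$A_++A_-=\sum_{\text{noise}}U_i+O(1),\qquad A_+-A_-=-\sum_{\text{signal, noise}}y_i+O(1).$$

By Hoeffding's inequality, with probability $1-Ke^{-cn}$ both $A_s$ lie in $[\epsilon n/20,\epsilon n/12]$ and each class has more than $\epsilon n/10$ anchors. Spreading $A_s$ evenly then gives multipliers in $(0,1)$, which proves optimality. The vector $\mathbf w$ is unique by strict convexity, and the interior multipliers force $w_1\pm b=1$, so $b=0$. Both signal points are classified correctly, and the risk is at most $\epsilon$.

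*Part 2.* If $w_3\le0$, no bias classifies both signal points correctly, and the risk is at least $(1-\epsilon)/2$. Fix a grid point, and suppose that $\Omega$ holds and $w_3>0$. We use the scaling of Proposition 1.

The third coordinate of (1) gives $\sum_{\text{outliers}}\beta_iM_i<2$. An outlier with $M_i>t$ therefore has $\beta_i<2/t<1/n$, so its margin is at least $\rho$. Outliers of the same class with $M_i\le t$ have strictly larger margin, and hence zero weight. The outliers thus have total weight at most $2/t$.

Averaging the margin inequalities for one large outlier from each class gives $w_2\ge\rho+tw_3>0$. But $w_2$ is the weight of the outliers minus the weight of the walls. Hence the walls have total weight at most $2/t$, and $\rho\le2/t$. By (3),

$$\|\mathbf w\|\le2/\sqrt t. \tag{4}$$

No wall is at its cap, so averaging over the classes in the same way gives $3w_1\ge w_2+\rho>tw_3$. Thus $0<w_3<w_1$.

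Call the signal, anchor and noise points *ordinary*. Let $\zeta_i$ be the first coordinate of $\mathbf z_i$ for ordinary points, and let $\zeta_i=1$ otherwise. Define

$$T_s=\min\Big\{\sum_{i\in I_s}\beta_i'\zeta_i\ :\ 0\le\beta_i'\le\bar\beta_s,\ \sum_{i\in I_s}\beta_i'=1\Big\}.$$

Since $0<w_3<w_1$, the margins of the ordinary points in class $s$ are strictly increasing in $\zeta_i$. Let $\theta\in[-1,1]$ be the largest $\zeta_i$ among those with positive weight. By (2), those with $\zeta_i<\theta$ are at their cap. For any feasible $\beta'$, it follows that

$$\sum_{I_s}(\beta_i-\beta_i')\zeta_i=\sum_{I_s}(\beta_i-\beta_i')(\zeta_i-\theta)\le2\sum_{i\in I_s\text{ not ordinary}}\beta_i .$$

Hence $\sum_i\beta_i\zeta_i$ is within $8/t$ of $T_++T_-$. It is also within $4/t$ of $w_1$. With (4), we obtain

$$|T_++T_-|\le14/\sqrt t. \tag{5}$$

Now condition on the labels, the types and the $M_i$, which determine $\Omega$ and the caps. Suppose that $U_i$ is the largest noise value in class $+$. With the other noise values fixed, $T_++T_-$ is then affine in $U_i$, with slope of magnitude $\min(\bar\beta_+,1)\ge1/n$. The probability that $U_i$ is largest and (5) holds is therefore at most $28n/\sqrt t$. Summing over $i$ and over the grid gives $28n^2N_n/\sqrt t\le e^{-n}$. Adding $\Pr(\Omega^c)$ completes the proof. □

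### 6.2 The distribution for Theorems 2 and 3

Let $q_j=2^{-j}/12$ and $\kappa=\sup\|\Phi\|$. Choose pairwise disjoint open balls $B_j^s$ in the cube, for $j\ge1$ and $s=\pm$. Let $u_j^s$ be their centers and $D_j^s$ the concentric closed balls of half the radius. We will choose one further point $v_j^s\ne u_j^s$ in each $D_j^s$. The four points with index $j$ are the atoms of *level* $j$.

The distribution $P$ gives mass $2q_j$ to $(u_j^s,s)$ and mass $q_j$ to $(v_j^s,-s)$. At the single atom $u_*=u_1^+$, it places additional mass $\frac13$ on the label $+$ and $\frac16$ on the label $-$. The Bayes label of $u_*$ is $+$, and all other atoms are noise-free. The levels above $j$ have total mass $6q_j$ for $j\ge1$, and a constant classifier has $\mathcal E\ge\frac14$. The probabilities $a_s=P(\mathbf x=u_*\mid y=s)$ are $a_+=\frac57$ and $a_-=\frac25$.

For weights as in (1), let $\mu$ be the signed measure with mass $\beta_iy_i$ at each $\mathbf x_i$, and let $W=\|\mathbf w\|$. Apply Proposition 2 to a function equal to $1$ on $D_j^s$ and $0$ outside $B_j^s$. This gives $r_j>0$, depending only on the kernel and the balls, such that

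$$W\le r_j\ \Rightarrow\ |\mu(D_j^\pm)|\le q_j/2. \tag{6}$$

Once levels $1,\dots,j$ are chosen, we can also apply it to functions that equal $1$ at one atom and vanish at its partner and outside its ball. This gives $R_j>0$, independent of later choices, such that

$$W\le R_j\ \Rightarrow\ \sum_{x\text{ of level}\le j}|\mu(\{x\})|\le q_j. \tag{7}$$

Put $R_0=1$. Recursively choose $\delta_j>0$, and then $v_j^\pm$, so that

$$\delta_1<\min(r_1/4,1/2),\qquad \delta_{j+1}\le\delta_j^3,\qquad 2\delta_j\le\min(r_{j+1},R_{j-1}),$$

$$\|\Phi(u_j^s)-\Phi(v_j^s)\|\le\delta_j .$$

This is possible because $\Phi$ is continuous.

Let $J$ be the largest index with $q_J\ge900V\log n/n$, taking $V=2$ for Theorem 2. Call a sample of size $m\in[n/V,n]$ *regular* if the following counts are all within 10% of their expectations:

- the count of each labeled atom of level at most $J$;
- the total count of the higher levels.

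By the Chernoff bound, a sample is regular with probability at least $1-n^{-2}$.

Let $\hat a_s$ be the fraction of the points of class $s$ that lie at $u_*$. A regular sample has at least $0.15m$ points of each label at $u_*$, and it satisfies $\hat a_+>\frac12$ and $\hat a_-<1$.

For a nontrivial solution, define its *depth* by

$$\ell=\min\big(J,\ \min\{j:W>2\delta_j\}\big).$$

**Lemma 1.** *Suppose that (1)–(3) hold on a regular sample of size $m$.*

1. *If $j\le J$, $W\le r_j$ and $\bar\beta_s\ge\bar\beta_{-s}$, then $sF(u_j^s)\ge\rho$.*
2. *If $\ell<J$, then $\mathcal E\ge cq_\ell$.*
3. *For both classes, $\nu_s-\hat a_s\le Kq_\ell$.*
4. *If $F(u_*)\ge\rho$, then $\mathcal E\le K(\nu_--\hat a_-+q_J)$.*

*Proof.* Part 1. Otherwise every point of label $s$ in $D_j^s$ is at its cap. By regularity, these points outnumber those of label $-s$ in $D_j^s$ by at least $(1.8-1.1)q_jm$. The additional mass at $u_*$ only increases this difference. Since $\bar\beta_s\ge\max(\bar\beta_{-s},1/m)$, we get $s\mu(D_j^s)\ge0.7q_j$, contradicting (6).

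Part 2. Here $W>2\delta_\ell$. Suppose first that $W\le r_\ell$, which is automatic for $\ell\ge2$ because $W\le2\delta_{\ell-1}$. For a class $s$ with the larger cap, Part 1 and (3) give

$$sF(v_\ell^s)\ge\rho-W\delta_\ell\ge W(W/2-\delta_\ell)>0.$$

Thus $v_\ell^s$ is misclassified and $\mathcal E\ge q_\ell$.

It remains to treat $\ell=1$ and $W>r_1$. Fix $j_0$ with $100\kappa q_{j_0}<r_1/2$, and suppose that all atoms of level at most $j_0$ receive their Bayes labels. Then $F$ changes sign within each of these pairs. So $|F|\le W\delta_1<\rho$ on them, and $|F|\le2\kappa W$ everywhere. In particular, all points at $u_*$ are at their caps, which gives $\bar\beta_\pm\le7/m$. The levels above $j_0$ then have total weight at most $50q_{j_0}$. By (3),

$$W^2\le2W\delta_1+100\kappa q_{j_0}W<r_1W,$$

a contradiction. Hence $\mathcal E\ge q_{j_0}$.

Part 3. For $\ell\le2$, take $K\ge1/q_2$. Otherwise $W\le2\delta_{\ell-1}\le R_{\ell-2}$. The weight at a noise-free atom $x$ is $|\mu(\{x\})|$, so by (7) the noise-free atoms of level at most $\ell-2$ have total weight at most $4q_\ell$. The higher levels contain at most $27q_\ell m$ points, and each class has at least $0.15m$ points. Summing the weights of class $s$ gives

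$$1\le\frac{\hat a_s}{\nu_s}+4q_\ell+\frac{180q_\ell}{\nu_s}.$$

Now multiply by $\nu_s\le1$.

Part 4. The negative points at $u_*$ have margin at most $-\rho$, so their total weight is $A=\hat a_-/\nu_-\le1$. Let $B$ be the weight of all other points with nonpositive margin. By (2) and (3),

$$0<-A\rho+(2-A-B)\rho .$$

Hence $B\le2(1-A)\le K(\nu_--\hat a_-)$, where we used $\nu_-\ge\hat a_-\ge0.15$. Each point counted in $B$ has weight at least $1/m$, and $u_*$ receives its Bayes label. Regularity now gives $\mathcal E\le B/0.9+6q_J$. □

The next lemma locates the good parameters in the square.

**Lemma 2.** *Let $\Delta=\max_s(\nu_s-\hat a_s)$. On a regular sample, the following hold for all $(\nu_+,\nu_-)\in(0,1]^2$.*

1. *If $\Delta\le0$, the solution is trivial.*
2. *We have $\Delta\le K(\mathcal E+\log n/n)$.*
3. *If $\nu_+=\frac12$ and $\nu_->\hat a_-$, then $\mathcal E\le K(\nu_--\hat a_-+\log n/n)$.*

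*Proof.* If $\Delta\le0$, each class can put all of its weight in (1) on $u_*$, which gives $\mathbf w=0$. Part 2 is clear for trivial solutions, and otherwise follows from Parts 2 and 3 of Lemma 1.

In Part 3, some negative weight must lie on noise-free atoms, so $\mu\ne0$ and hence $\mathbf w\ne0$. Since $\hat a_+>\nu_+$, the positive points at $u_*$ cannot all be at their cap. Thus $F(u_*)\ge\rho$, and Part 4 of Lemma 1 applies. □

### 6.3 Proof of Theorem 2

*Part 1.* With probability $1-K/n$, the sample contains no level above $\lceil2\log_2n\rceil$ and the positive points at $u_*$ outnumber the negative ones. Let $Q$ be the number of those negative points.

By linear independence, some function $\langle\mathbf v_n,\Phi(\cdot)\rangle$ equals the Bayes label at every atom up to that level. Its total hinge loss is $2Q$. Any function that gives a sampled atom the wrong label has total hinge loss at least $2Q+1$. Put $C_n=\|\mathbf v_n\|^2+1$. For $C\ge C_n$, comparing objective values shows that the solution gives every sampled atom its Bayes label. Therefore

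$$\mathbb E\,\mathcal E\le\frac Kn+\sum_j6q_je^{-nq_j}\le\frac Kn.$$

*Upper bounds in Parts 2 and 3.* By Hoeffding's inequality, $|\hat a_--a_-|<\tau:=K\sqrt{\log n/n}$ with probability at least $1-1/n$. Use the grid

$$\big(\tfrac12,\ a_--\tau+2i\tau/N\big),\qquad i=1,\dots,N.$$

One of its points then has $0<\nu_--\hat a_-\le2\tau/N$, and Part 3 of Lemma 2 gives the bounds.

*Lower bounds.* Condition on labels with $n_\pm\ge n/3$, an event whose probability tends to $1$. The grid is now fixed, and the counts $n_s\hat a_s$ are independent binomial variables with parameters $(n_s,a_s)$. Irregular samples reduce the unconditional bounds below by at most $n^{-2}$.

For Part 2, let $\tau=c_1\sqrt{\log n/n}$. If $\nu_s\ge a_s+\tau$ for some $s$, Chebyshev's inequality gives $\Delta\ge\tau/2$ with probability at least $\frac12$. In that event $\mathcal E\ge c\tau$ by Lemma 2.

Suppose instead that $\nu_s<a_s+\tau$ for both classes. For a small enough constant $c_1$, the Berry–Esseen theorem gives $\Pr(\hat a_s\ge a_s+\tau)\ge n^{-1/8}$ for each $s$. The solution is then trivial with probability at least $n^{-1/4}$, which contributes at least $n^{-1/4}/4\ge\tau$ to the expected excess risk. In both cases the expectation is at least $c\tau$.

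For Part 3, each value of either binomial variable has probability at most $K/\sqrt n$. Every grid point therefore satisfies

$$\Pr(0<\Delta\le\delta)\le K\big(\delta\sqrt n+1/\sqrt n\big). \tag{8}$$

Take $\delta=c_2/(N\sqrt n)$ with $c_2$ small. With probability at least $\frac12$, every grid point has either $\Delta\le0$ or $\Delta>\delta$. Since $\delta\ge c_2\log^2n/n$, Lemma 2 gives $\mathcal E\ge c\delta$ at all of them. □

### 6.4 Proof of Theorem 3

With probability $1-K/n$, the full sample, the blocks and their complements are all regular, and no level above $\lceil2\log_2n\rceil$ occurs. We work on this event.

On a regular block, the error frequency of any classifier minus that of the Bayes classifier lies between $\mathcal E/2-Kq_J$ and $2\mathcal E+Kq_J$. This follows by comparing counts with masses, atom by atom. Let $S$ be the sum of the excess risks of the classifiers being validated. Then

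$$S(\text{selected})\le4S(\text{any candidate})+Kq_J. \tag{9}$$

Primes will refer to training without the first block. By the central limit theorem, the vector $\sqrt n\,(\hat a_+-\hat a_+',\ \hat a_--\hat a_-')$ converges in law to a centered Gaussian vector with independent, nondegenerate coordinates.

*Part 1.* Some candidate has $\nu_+=\frac12$ and $0<\nu_--\hat a_-'\le n^{-1/2}$. By Part 3 of Lemma 2 and (9), the selected parameters have $\mathcal E'\le K/\sqrt n$. By Part 2 of that lemma, they satisfy $\nu_s\le\hat a_s'+K_1/\sqrt n$ for both classes, where $K_1$ is a constant. With probability bounded away from zero, $\hat a_s\ge\hat a_s'+K_1/\sqrt n$ for both classes. Then $\Delta\le0$ on the full sample, and retraining gives a trivial solution.

*Part 2.* Consider the first candidate $(\frac12,i/G)$ whose second coordinate exceeds the values of $\hat a_-$ on all $V$ training sets. By Lemma 2, it has $S\to0$ in probability. By (9), the selected parameters have $\mathcal E'<\frac14$ with probability tending to $1$, and hence $\nu_s>\hat a_s'$ for some $s$. With probability bounded away from zero, $\hat a_s'\ge\hat a_s+n^{-1/2}$ for both classes. Then $\Delta\ge n^{-1/2}$, and Lemma 2 gives $\mathcal E\ge c/\sqrt n$.

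*Part 3.* On a regular sample of size $m$, the 2C-SVM is nontrivial. Indeed, $\mathbf w=0$ would force $\alpha_i=0$ at all noise-free atoms, and hence both $b\ge1$ and $-b\ge1$. Also, one of the two labels at $u_*$ has margin below $1$, so

$$0.15\,mC/2\le\sum_i\alpha_i\le mC/2.$$

For a common value of $C$, Proposition 1 therefore gives $\rho\le K\rho'$.

By the argument for Part 1 of Theorem 2, a candidate $C\ge C_n$ has $S\le Kq_J$. By (9), the selected $C$ has $\mathcal E'\le Kq_J$. Part 2 of Lemma 1 gives $\ell'\ge J-K$, and so $W'\le2\delta_{\ell'-1}<r_1$. Part 1 of that lemma gives $F'(u_*)\ge\rho'$. Since this classifier is not constant, $\rho'\le2\kappa W'$. On the full sample, we conclude that

$$W^2\le2\rho\le K\delta_{\ell'-1}\le K\delta_{\ell'-2}^3\le\delta_{\ell'-2}^2 .$$

Hence $\ell\ge\ell'-1$ and $W<r_1$. Parts 1, 3 and 4 of Lemma 1 now give $\mathcal E\le Kq_J\le K\log n/n$. □

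### 6.5 Proof of Theorem 4

The sample points are almost surely distinct and positive, so their feature vectors are linearly independent. When both classes are present, both machines are therefore nontrivial.

Here we use the original scaling of $(P_{2\nu})$. Put $\lambda=\rho>0$ and $f=F/\rho$, and let $\mu$ have mass $\alpha_iy_i$ at $x_i$, where $0\le\alpha_i\le\gamma_i/n$ and $\sum_i\alpha_i=\nu$. A point with $y_if(x_i)<1$ is at its cap, and a point with $y_if(x_i)>1$ has zero weight. The decision function of the 2C-SVM satisfies the same conditions with $\lambda=1/(Cn)$.

The function $f$ is piecewise linear with knots at the sample points. Its right derivative satisfies

$$u(x):=\lambda f'(x)=-\mu([0,x]),\qquad u(4)=0.$$

These conditions and $P$ are invariant under $(x,y)\mapsto(4-x,-y)$, with $\gamma$ replaced by $1-\gamma$. We may thus assume $\gamma\ge\frac12$.

Let $\tau=K\log n/n$. With probability $1-1/n$, every interval $I$ and label $y$ have empirical mass within $P(I,y)/20+\tau/2$ of $P(I,y)$. This follows from Bernstein's inequality for intervals with endpoints in $\mathbb Z/n$, by rounding. We work on this event. If $I$ lies in a unit interval with density $p$ and Bayes label $+$, and $f<1$ on $I$, then

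$$\mu(I)\ge p|I|/5-\tau. \tag{10}$$

*Step 1: $|f|\le1$ and $|u|\le2\sqrt\lambda+\tau$.* A maximal interval on which the nonconstant function $f$ attains its maximum has positive $\mu$-mass. It therefore contains a positive point with $\alpha_i>0$, so the maximum is at most $1$. The minimum is treated in the same way.

Next, $|u(x)-u(x')|\le|x-x'|+\tau$. Suppose that $g=|u(x)|-\tau>0$. Since $u(4)=0$, we have $x+g\le4$. Integrating $u$ over $[x,x+g]$ gives $g^2/2\le2\lambda$.

*Step 2: the 2C-SVM.* Take $\gamma=\frac12$ and $\lambda=(K_1\tau)^2$. Suppose that $f(x)\le0$, where $x$ is not a sample point and lies at distance at least $K_2\tau$ from the ends of a positive unit interval. Move a distance $s$ from $x$, in a direction in which $f$ is initially nonincreasing. As long as $f<1$, (10) gives

$$f\le(\tau s-ps^2/10)/\lambda .$$

For large $K_1$ the right side is always below $1$, so the bound persists. For large $K_2$ it falls below $-1$ at $s=K_2\tau$, contradicting Step 1. The negative intervals are symmetric, so $\mathcal E\le K\tau$.

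*Step 3: $\max|u|\le K(\mathcal E+\tau)$.* Put $A=2/202$ and $B=20/202$. By Step 1 we may assume $\sqrt{A\lambda}\ge2\tau$. Since $|u|\le1$, it suffices to prove $\mathcal E\ge c\min(\sqrt\lambda,1)$.

If $u>0$ throughout $[1,3]$, one of the two middle intervals is entirely misclassified, and we are done. Otherwise, put $g=(u(3)-\tau)_+$. On $[1,3]$ we have $u(x)\ge u(3)-\tau-A(3-x)$, so $g\le2A$. Integrating over $[3-g/A,3]$ gives $g\le2\sqrt{A\lambda}$. Hence

$$u(3)+\tau\le\min\big(3A,\ 3\sqrt{A\lambda}\big).$$

By (10), $u(x)\le u(3)+\tau-B(x-3)$ for $x\ge3$, until $f$ first reaches $1$. It must reach $1$, because $u(4)=0$ and $B>3A$. Integrating gives $1-f(3)\le9A/(2B)<\frac12$. Since $|f'|\le3/\sqrt\lambda$, the function $f$ has the wrong sign on an interval of length $\min(\sqrt\lambda/6,1)$ to the left of $3$.

*Step 4: the flipped points.* Let $D=\sum_{\text{flipped}}(\gamma_i/n-\alpha_i)\le1$. We claim that $D\le K\mathcal E\log^2n$. Each point that contributes to $D$ has $f(x_i)=y_i$, which is opposite to its Bayes label.

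If $\lambda\ge n^{-2}$, Step 1 gives $|f'|\le Kn\log n$. Divide the unit intervals into cells of length of order $1/(n\log n)$, short enough that every cell containing a contributing point is entirely misclassified. Each such cell adds at most $K\log n/n$ to $D$ and at least $c/(n\log n)$ to $\mathcal E$. This proves the claim in this case.

If $\lambda<n^{-2}$, consider the positive points in $[\frac14,\frac34]$ with no other sample point within distance $8/n$. Their expected number is at least $cn$, and changing one observation changes their number by a bounded amount. By McDiarmid's inequality, there are at least $cn$ of them with probability $1-e^{-cn}$. We impose this event and its mirror image.

On both sides of such a point, $|f'|\le n/4$, so $\alpha_i\le\lambda n/2<\gamma/n$. Hence $f(x_i)=1$, and $f>0$ at distance less than $4/n$ from $x_i$. These neighborhoods are disjoint and misclassified, so $\mathcal E\ge c$. This proves the claim.

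*Step 5: the lower bound.* Let $h$ be the Bayes classifier and $T=\frac2n\sum_{\text{flipped}}\gamma_i$. Then

$$\nu-T=\int h\,d\mu-2D,\qquad \Big|\int h\,d\mu\Big|\le6\max|u|.$$

By Steps 3 and 4, with probability $1-K/n$ we have

$$|\nu-T|\le K(\mathcal E\log^2n+\tau)$$

simultaneously for all parameters.

Condition on labels with $n_\pm\ge n/3$. Each grid point now determines $(\nu,\gamma)$, and

$$T=\tfrac2n\big(\gamma Q_++(1-\gamma)Q_-\big),$$

where the $Q_s$ are independent binomial variables with parameters $(n_s,\frac14)$. One of $\gamma$ and $1-\gamma$ is at least $\frac12$. As in (8), it follows that $\Pr(|\nu-T|\le\delta)\le K(\delta\sqrt n+1/\sqrt n)$.

Take $\delta=c/(N\sqrt n)$ with $c$ small, so that $\tau=o(\delta)$. With probability at least $\frac12-o(1)$, every grid point then has $\mathcal E\ge c\delta/\log^2n$. □
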